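\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\Si}{\Sigma}
\newcommand{\vp}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
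\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Para-Gaussian Approximation\\ of Random Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nica and Ortmann showed that finitely many neurons of a random network of width $n$ are within $O(n^{-2})$, in total variation, of a \emph{para-Gaussian} law: a Gaussian with a fourth order Hermite correction. Their proof rests on Hanin's estimates for cumulants of all orders. We give a self-contained proof made of one lemma and one proposition. The lemma is Taylor's formula in the covariance matrix. The proposition carries moment bounds from one layer to the next, using the same lemma and a count of the neurons that appear only once in a product. The argument also gives the layer-to-layer recursions and the expansion to every order. For continuous activation functions, it shows that the non-degeneracy assumption can be dropped.
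\end{abstract}

\section{Introduction}

\subsection{Gaussians and their first correction}

A neuron in a very wide random network is almost Gaussian \cite{Neal,Lee,Hanin23}, but at finite width the error is visible. For example, in a normalized ReLU network with one input, a neuron of layer $\ell$ has variance $1$ and fourth cumulant close to $15\ell/n$ when the width $n$ is large \cite[Section 2.3]{NO}. Edgeworth's remedy is to multiply the Gaussian density by a polynomial that puts the missing cumulant back. Nica and Ortmann \cite{NO} call the result para-Gaussian.

\begin{defn}
\label{def:PG}
Let $V$ be a positive definite matrix indexed by a finite set $I$, and let $g_V$ be the density of $\cN(0,V)$. The {\bf\emph{Hermite polynomials}} are defined by
\[
H_{a_1\cdots a_k}(z;V)\,g_V(z)=(-1)^k\partial_{a_1}\cdots\partial_{a_k}g_V(z),\qquad a_1,\ldots,a_k\in I.
\]
For a symmetric tensor $\ka=(\ka_{abcd})$, the {\bf\emph{para-Gaussian measure}} $\cP^{(V,\ka)}_n$ is the signed measure with density
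\begin{equation}
\label{eq:PG}
g_V(z)\Big(1+\frac1{4!\,n}\sum_{a,b,c,d\in I}\ka_{abcd}H_{abcd}(z;V)\Big)
=\Big(1+\frac1{4!\,n}\sum_{a,b,c,d\in I}\ka_{abcd}\,\partial_a\partial_b\partial_c\partial_d\Big)g_V(z).
\end{equation}
\end{defn}

The main theorem of \cite{NO} says that this one correction improves the error from $n^{-1}$ to $n^{-2}$, at any fixed depth and jointly over several inputs and neurons. Our purpose is to prove that theorem from scratch, with little more than Taylor's formula.

\subsection{Outline and Contributions}

\begin{itemize}
\item[\S\ref{sec:tv}] fixes the distance and the test functions.
\item[\S\ref{sec:networks}] defines the networks, states the approximation theorem (Theorem \ref{thm:TV}) and explains the idea of the proof.
\item[\S\ref{sec:recursions}] states the recursions for the parameters of the approximation (Theorem \ref{thm:rec}).
\item[\S\ref{sec:related}] compares the argument with earlier ones.
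\item[\S\ref{sec:more}] records two by-products, which are not needed elsewhere.
\item[\S\ref{sec:proof}] proves Theorem \ref{thm:TV}.
\item[\S\ref{sec:proof-rec}] proves Theorem \ref{thm:rec}.
\end{itemize}

Theorems \ref{thm:TV} and \ref{thm:rec} are due to Nica and Ortmann. Our contribution is their proof, and above all the induction in Proposition \ref{prop:balanced}. No result about neural networks is quoted in any proof.

\subsection{Total Variation Distance and Test Functions}
\label{sec:tv}

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix.

\begin{defn}
For a Borel function $f$ and an integer $q\geq0$, let $\norm f_q:=\sup_z|f(z)|/(1+|z|)^q$. We call $f$ {\bf\emph{polynomially bounded}} if $\norm f_q<\infty$ for some $q$. The {\bf\emph{total variation distance}} between finite signed measures is
\[
d_{TV}(\mu,\nu):=\frac12\sup_{\norm f_0\leq1}\Big|\int f\dd\mu-\int f\dd\nu\Big|,
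\]
and a random vector may stand in for its law.
\end{defn}

All $O(\cdot)$ bounds refer to $n\to\infty$ with the inputs, the activation, the depth and the number of observed neurons held fixed. In a bound $O(\norm f_q\,n^{-p})$, neither the constant nor the width from which it holds depends on $f$.

\subsection{Random networks and their rates of convergence}
\label{sec:networks}

\begin{defn}
\label{def:network}
Fix inputs $x_\al\in\R^{n_{\mathrm{in}}}$ indexed by a finite set $A$, and an activation function $\vp:\R\to\R$, which acts on vectors coordinatewise. Neuron $i\in[n]$ of layer $\ell$ is the vector $Z^\ell_i=(z^\ell_{\al,i})_{\al\in A}\in\R^A$ given by
\begin{equation}
\label{eq:network}
z^0_{\al,i}=\frac1{\sqrt{n_{\mathrm{in}}}}\sum_{j=1}^{n_{\mathrm{in}}}W^0_{i,j}\,x_{\al,j},
\qquad
Z^\ell_i=\frac1{\sqrt n}\sum_{j=1}^nW^\ell_{i,j}\,\vp(Z^{\ell-1}_j)\quad(\ell\geq1),
\end{equation}
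with independent standard Gaussian weights. The {\bf\emph{random covariance}} $\Si^\ell$ and the {\bf\emph{infinite width kernel}} $K^\ell$ are the $A\times A$ matrices with $\Si^0(\al,\be)=K^0(\al,\be)=\langle x_\al,x_\be\rangle/n_{\mathrm{in}}$ and
\begin{equation}
\label{eq:kernels}
\Si^\ell:=\frac1n\sum_{j=1}^n\vp(Z^{\ell-1}_j)\,\vp(Z^{\ell-1}_j)^T,
\qquad
K^\ell:=\E_{X\sim\cN(0,K^{\ell-1})}\big[\vp(X)\,\vp(X)^T\big].
\end{equation}
We put $\bar\Si^\ell:=\E[\Si^\ell]$ and $\Delta^\ell:=\Si^\ell-\bar\Si^\ell$.
\end{defn}

\begin{assumption}
\label{ass:growth}
The function $\vp$ is Borel and polynomially bounded.\footnote{In \cite{NO}, $\vp$ has polynomial growth and is differentiable almost everywhere. Such a function agrees with a polynomially bounded Borel function outside a null subset of $\R\setminus\{0\}$. Centred Gaussian laws and their mixtures do not charge such a set, so this case is covered.}
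\end{assumption}

\begin{assumption}
\label{ass:nondeg}
The kernels $K^0,\ldots,K^\ell$ are positive definite.
\end{assumption}

\begin{rem}[Conditional Gaussianity]
\label{rem:cond}
By \eqref{eq:network}, given the earlier layers, $Z^\ell_1,\ldots,Z^\ell_n$ are independent with law $\cN(0,\Si^\ell)$. So the vector $Z^\ell:=(Z^\ell_1,\ldots,Z^\ell_m)\in\R^{A\times[m]}$ of the first $m$ neurons is conditionally a centred Gaussian with covariance $V^\ell:=I_m\otimes\Si^\ell$. All its moments are finite by Assumption \ref{ass:growth}. Averaging the second and fourth moments of a Gaussian gives
\[
\E[(Z^\ell)_a(Z^\ell)_b]=\E[V^\ell_{ab}],\qquad
\E[(Z^\ell)_a(Z^\ell)_b(Z^\ell)_c(Z^\ell)_d]=\E[V^\ell_{ab}V^\ell_{cd}+V^\ell_{ac}V^\ell_{bd}+V^\ell_{ad}V^\ell_{bc}]
\]
for $a,b,c,d\in A\times[m]$. Hence $Z^\ell$ has covariance $I_m\otimes\bar\Si^\ell$ and fourth cumulant
\begin{equation}
\label{eq:kappa}
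\ka^\ell_{abcd}=\cov[V^\ell_{ab},V^\ell_{cd}]+\cov[V^\ell_{ac},V^\ell_{bd}]+\cov[V^\ell_{ad},V^\ell_{bc}].
\end{equation}
\end{rem}

\begin{thm}[{\cite[Theorem 1.13]{NO}}]
\label{thm:TV}
Fix $\ell$ and $m$, and let Assumptions \ref{ass:growth} and \ref{ass:nondeg} hold. Then $Z^\ell$, whose covariance is $I_m\otimes\bar\Si^\ell$ and whose fourth cumulant is \eqref{eq:kappa}, satisfies
\begin{enumerate}
\item[(i)] $d_{TV}\big(Z^\ell,\ \cN(0,I_m\otimes\bar\Si^\ell)\big)=O(n^{-1})$;
\item[(ii)] $d_{TV}\big(Z^\ell,\ \cP_n^{(I_m\otimes\bar\Si^\ell,\,n\ka^\ell)}\big)=O(n^{-2})$.
\end{enumerate}
\end{thm}

\begin{rem}[Idea of the proof]
\label{rem:idea}
As in \cite{NO}, we Taylor expand a Gaussian expectation in its covariance. The terms of degree at most two form the para-Gaussian law. The difficulty is the cubic term. The fluctuations of $\Si^\ell$ have size $n^{-1/2}$, so taking absolute values gives only $n^{-3/2}$. To reach $n^{-2}$ one needs a cancellation in the third moments, and it has to survive all the layers.

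The same Taylor expansion, used one layer earlier, supplies this cancellation. A product of three entries of $\Si^\ell-K^\ell$ is an average over triples of neurons of layer $\ell-1$. Given $\Si^{\ell-1}$, the expectation of each term factorizes over the neurons, and \emph{a neuron that appears only once contributes a factor that vanishes at $\Si^{\ell-1}=K^{\ell-1}$}. One such factor makes the term as small as a first moment of $\Si^{\ell-1}-K^{\ell-1}$, and three make it as small as a third moment. Inductively, the sizes are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
The three neurons & Share of triples & Vanishing factors & Expectation of a term\\
\midrule
all equal & $n^{-2}$ & $0$ & $O(1)$\\
exactly two equal & $O(n^{-1})$ & $1$ & $O(n^{-1})$\\
all different & $O(1)$ & $3$ & $O(n^{-2})$\\
\bottomrule
\end{tabular}
\end{center}
Each row contributes $O(n^{-2})$. Proposition \ref{prop:balanced} does this count for all moments at once.
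\end{rem}

\subsection{Recursions for the covariance and fourth cumulant}
\label{sec:recursions}

By \eqref{eq:kappa}, the approximation is determined by $\bar\Si^\ell$ and the tensor
\[
C^\ell(\ga_1,\ga_2;\ga_3,\ga_4):=n\,\cov\big[\Si^\ell(\ga_1,\ga_2),\Si^\ell(\ga_3,\ga_4)\big],
\]
which we abbreviate to $C^\ell(\vec\ga)$. The second main result of \cite{NO} propagates both through the network. Write $\cE[f]$ for the expectation of $f:\R^A\to\R$ under $\cN(0,\bar\Si^\ell)$, take Hermite polynomials with respect to $\bar\Si^\ell$, and let $\vp_\al(z):=\vp(z_\al)$.

\begin{thm}[{\cite[Theorem 1.18]{NO}}]
\label{thm:rec}
Let Assumptions \ref{ass:growth} and \ref{ass:nondeg} hold, and put $f_1=\vp_\al\vp_{\al'}$ and $f_2=\vp_\be\vp_{\be'}$. Then
\begin{align}
\label{eq:rec-mean}
\bar\Si^{\ell+1}(\al,\al')&=\cE[f_1]+\frac1{8n}\sum_{\vec\ga\in A^4}C^\ell(\vec\ga)\,\cE[f_1H_{\ga_1\ga_2\ga_3\ga_4}]+O(n^{-2}),\\
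\label{eq:rec-C}
C^{\ell+1}(\al,\al';\be,\be')&=\cE[f_1f_2]-\cE[f_1]\,\cE[f_2]
+\frac14\sum_{\vec\ga\in A^4}C^\ell(\vec\ga)\,\cE[f_1H_{\ga_1\ga_2}]\,\cE[f_2H_{\ga_3\ga_4}]+O(n^{-1}).
\end{align}
\end{thm}

\subsection{Related work}
\label{sec:related}

\subsubsection{Finite-width expansions and the original proof}

The fourth order Hermite correction for one hidden layer appears in \cite{Antognini}. Recursions in the depth were found by physics methods in \cite{Yaida,RYH}, and Hanin \cite{Hanin24} made the expansion rigorous. He bounds the cumulants, of every order, of smooth functions of averages over a layer. His induction uses the law of total cumulance, together with a separate result that transfers cumulant bounds through smooth non-linear maps. The proof of Theorem \ref{thm:TV} in \cite{NO} imports this theory through its Lemma 3.16, which calls on Theorems 2 and 16, Proposition 17 and Lemma 18 of \cite{Hanin24}. The proof of Theorem \ref{thm:rec} there also uses \cite[Theorem 4]{Hanin24}.

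\paragraph{What we keep.} The expansion around $\bar\Si^\ell$ comes from \cite{Hanin24,NO}. The split of the remainder at a fixed threshold is that of \cite[Lemma 3.20]{NO}, and our identification of the quadratic term condenses \cite[Proposition 3.14]{NO}. Moment bounds of the orders in Proposition \ref{prop:balanced} are due to Hanin, whose work also covers derivatives in the inputs, which we do not treat. Induction over layers by conditioning is standard; see for instance \cite{Hanin23}.

\paragraph{What we remove.} A half-page count replaces everything imported from \cite{Hanin24}. The induction tracks plain moments, centred at $K^\ell$, and for these the required cancellation is just the vanishing of a factor. No cumulant has to be estimated, and convergence to the infinite width kernel is an output of the proof. We also differentiate the Gaussian density from the start and leave the test function alone. This removes the use in \cite{NO} of It\^o's formula, integration by parts, bounds on Hermite polynomials and approximation by smooth functions. Finally, one lemma serves for the induction, for Theorem \ref{thm:TV} and for Theorem \ref{thm:rec}.

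\subsubsection{Other bounds in total variation}

The rate in part (i) was obtained in dimension one in \cite{FHMNP}, and in every dimension in \cite{CP} by entropy methods. Celli \cite{Celli} proved the rate $n^{-p}$ for an Edgeworth expansion around $K^\ell$, for every $p$, along with lower bounds. These results also take their moment estimates from \cite{Hanin24}; for Lipschitz activations, \cite{Celli} points out an alternative based on \cite{CelliWeights}. For $p=2$ Celli's expansion retains the Hermite term of degree six, so absolute moments suffice there. Part (ii) omits that term, which is why it needs the cancellation of Remark \ref{rem:idea}. Outside neural networks, $L^1$ error bounds for expansions of Gaussian scale mixtures are older; see \cite{FUS}.

\subsubsection{Counting repeated indices}

Sorting a product of sums by its repeated indices is the classical way to bound moments of an i.i.d.\ sample mean, and combining such bounds with Taylor's formula is the delta method \cite[Chapter 27]{Cramer}. In that setting an index that appears once kills the term. Here it contributes one order of vanishing, which turns out to be enough. Products of centred functions play a similar part in the expansions of Del Moral, Patras and Rubenthaler \cite{DPR} for Feynman--Kac particle systems.

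\subsection{AI Disclosure}

This paper, including its proofs, was written by Claude, an AI model.

\section{More Results}
\label{sec:more}

\subsection{Higher orders and unbounded test functions}

The proof treats all orders together, as anticipated in \cite[Remark 1.14]{NO}. For a fixed continuous $f$, an expansion of the following form is \cite[Theorem 4]{Hanin24}. The case $q=0$ is an analogue, centred at $\bar\Si^\ell$, of the upper bound of \cite{Celli}.

\begin{thm}
\label{thm:all}
Let Assumptions \ref{ass:growth} and \ref{ass:nondeg} hold, fix integers $p\geq1$ and $q\geq0$, and let $X\sim\cN(0,I_m\otimes\bar\Si^\ell)$. Then, up to an error $O(\norm f_q\,n^{-p})$, the expectation $\E[f(Z^\ell)]$ equals
\[
\sum_{r=0}^{2p-2}\frac1{2^r\,r!}\sum_{a_1,b_1,\ldots,a_r,b_r\in A\times[m]}
\E\Big[\prod_{i=1}^r(I_m\otimes\Delta^\ell)_{a_ib_i}\Big]\,
\E\big[f(X)\,H_{a_1b_1\cdots a_rb_r}(X;I_m\otimes\bar\Si^\ell)\big].
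\]
\end{thm}

\begin{proof}
This is \eqref{eq:expansion} below, with the derivatives of the density written as Hermite polynomials.
\end{proof}

\subsection{Singular kernels}

Assumption \ref{ass:nondeg} fails whenever the inputs are linearly dependent. For singular $V$, we understand $\cP_n^{(V,\ka)}$ through the Fourier transform of \eqref{eq:PG}, which is
\begin{equation}
\label{eq:fourier}
e^{-\frac12u^TVu}\Big(1+\frac1{4!\,n}\sum_{a,b,c,d}\ka_{abcd}\,u_au_bu_cu_d\Big).
\end{equation}
The next proof shows that, for the parameters of Theorem \ref{thm:TV}, this is the transform of a finite signed measure. For the Gaussian approximation with smooth $\vp$, the singular case is discussed in \cite[Remarks 1 and 11]{CP}, following \cite{FHMNP}.

\begin{cor}
If $\vp$ is continuous and polynomially bounded, then Theorem \ref{thm:TV} holds without Assumption \ref{ass:nondeg}.
\end{cor}

\begin{proof}
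Let $U_\ell\subseteq\R^A$ be the range of $K^\ell$, which is the support of $X\sim\cN(0,K^\ell)$. If $v\perp U_{\ell+1}$, then $\E[(v\cdot\vp(X))^2]=v^TK^{\ell+1}v=0$, so by continuity $v\cdot\vp$ vanishes on $U_\ell$. Thus $\vp(U_\ell)\subseteq U_{\ell+1}$. By \eqref{eq:network} and induction, every $Z^\ell_j$ lies in $U_\ell$ almost surely.

Let the columns of $Q_\ell$ be an orthonormal basis of $U_\ell$. The vectors $Q_\ell^TZ^\ell_j$ satisfy the recursion \eqref{eq:network} with $\vp$ replaced by the map $z\mapsto Q_\ell^T\vp(Q_{\ell-1}z)$, and their kernels $Q_\ell^TK^\ell Q_\ell$ are positive definite. Section \ref{sec:proof} uses only that this map is polynomially bounded and independent of $n$, so it proves (i) and (ii) for these vectors. (If $U_\ell=\{0\}$, layer $\ell$ is zero and $\Si^{\ell+1}=K^{\ell+1}$, so the induction restarts there.)

Now push all measures forward by $I_m\otimes Q_\ell$. This does not increase $d_{TV}$. By \eqref{eq:fourier} and multilinearity of cumulants, the two approximating measures become those in the statement.
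\end{proof}

\section{Proof of the Convergence Rates, Theorem \ref{thm:TV}}
\label{sec:proof}

\subsection{Gaussian expectations and their derivatives}

Let $m\geq1$ and let $f:\R^{A\times[m]}\to\R$ be polynomially bounded. For a positive semi-definite $A\times A$ matrix $S$, put
\[
G_f(S):=\E_{X\sim\cN(0,I_m\otimes S)}[f(X)],\qquad\text{so that}\qquad\E[f(Z^\ell)]=\E[G_f(\Si^\ell)]
\]
by Remark \ref{rem:cond}. When $S$ is positive definite, write $\rho_S:=g_{I_m\otimes S}$. Let $\partial_D$ denote the derivative in $S$ in the direction of a symmetric matrix $D$. We use three elementary facts. Here and below, $M$ denotes constants that depend on neither $f$ nor $n$.

\begin{enumerate}
\item[(a)] \emph{Growth: $|G_f(S)|\leq M\norm f_q(1+|S|)^q$.} To see this, write $X=(I_m\otimes S^{1/2})\xi$ with $\xi$ standard Gaussian, so that $1+|X|\leq(1+|S|)(1+|\xi|)$.

\item[(b)] \emph{Smoothness: $G_f$ is smooth on the positive definite matrices, and on any compact set of them each derivative is bounded by $M\norm f_q$.} Indeed, each derivative of $\rho_S(z)$ in $S$ is $\rho_S(z)$ times a polynomial in $z$ whose coefficients are continuous in $S$. On the compact set it is therefore dominated by $Me^{-|z|^2/M}$, and we may differentiate $G_f(S)=\int f\rho_S\dd z$ under the integral.

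\item[(c)] \emph{Heat equation: for positive definite $S$,}
\[
\partial_D^rG_f(S)=\int f\,L_D^r\rho_S\dd z,\qquad\text{where}\quad L_D:=\frac12\sum_{a,b\in A\times[m]}(I_m\otimes D)_{ab}\,\partial_a\partial_b.
\]
This holds because $\partial_D$ and $L_D$ both multiply the Fourier transform $e^{-\frac12u^T(I_m\otimes S)u}$ of $\rho_S$ by $-\frac12u^T(I_m\otimes D)u$.
\end{enumerate}

\subsection{Taylor expansion in expectation}

The following definition describes matrices whose moments are as small as those of a centred i.i.d.\ average.

\begin{defn}
A sequence $D=D_n$ of random matrices is {\bf\emph{balanced}} if, for every $k\geq1$, every product of $k$ entries of $D$, with repetitions allowed, has expectation $O(n^{-\ceil{k/2}})$.
\end{defn}

Since $|D|^{2k}$ is a sum of products of $2k$ entries, a balanced sequence satisfies
\begin{equation}
\label{eq:abs}
\E|D|^k\leq\big(\E|D|^{2k}\big)^{1/2}=O(n^{-k/2}).
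\end{equation}

\begin{lem}
\label{lem:taylor}
Let $S=S_n$ be random positive semi-definite matrices, and let $B=B_n$ be deterministic symmetric matrices with a positive definite limit. If $D:=S-B$ is balanced, then for all fixed $m\geq1$ and $k,q\geq0$,
\[
\E[G_f(S)]=\sum_{0\leq r<k}\frac1{r!}\,\E\big[\partial_D^rG_f(B)\big]+O\big(\norm f_q\,n^{-\ceil{k/2}}\big).
\]
\end{lem}

\begin{proof}
We may assume $\norm f_q=1$. Choose $\varepsilon>0$ so that every symmetric matrix at distance at most $2\varepsilon$ from $\lim B_n$ is positive definite, and take $n$ so large that $B$ is within $\varepsilon$ of this limit. Let
\[
R:=G_f(S)-\sum_{r=0}^k\frac1{r!}\,\partial_D^rG_f(B).
\]
By (b), the $r$-th term of the sum is a homogeneous polynomial of degree $r$ in the entries of $D$, with bounded deterministic coefficients. As $D$ is balanced, the term $r=k$ has expectation $O(n^{-\ceil{k/2}})$.

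It remains to bound $R$. If $|D|\leq\varepsilon$, Taylor's theorem and (b) give $|R|\leq M|D|^{k+1}$. If $|D|>\varepsilon$, then by (a) and (b) each term of $R$ separately is bounded by $M|D|^{k+1+q}$. So \eqref{eq:abs} gives $\E|R|=O(n^{-(k+1)/2})$, and $(k+1)/2\geq\ceil{k/2}$.
\end{proof}

\subsection{From one layer to the next}

\begin{prop}
\label{prop:balanced}
Under Assumptions \ref{ass:growth} and \ref{ass:nondeg}, both $\Si^\ell-K^\ell$ and $\Delta^\ell$ are balanced. In particular, $\bar\Si^\ell=K^\ell+O(n^{-1})$.
\end{prop}

\begin{proof}
We show that $D^\ell:=\Si^\ell-K^\ell$ is balanced by induction, starting from $D^0=0$. Suppose that $D^{\ell-1}$ is balanced. By \eqref{eq:kernels}, each entry of $D^\ell$ has the form
\begin{equation}
\label{eq:centred}
\frac1n\sum_{j=1}^ny(Z^{\ell-1}_j)\qquad\text{with}\qquad G_y(K^{\ell-1})=0,
\end{equation}
where $y(z)$ is the corresponding entry of $\vp(z)\vp(z)^T-K^\ell$. The function $y$ is polynomially bounded and does not depend on $n$.

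Multiply $k$ such entries, with functions $y_1,\ldots,y_k$, and expand the product as a sum over $(j_1,\ldots,j_k)\in[n]^k$. Sort the tuples by the partition $\pi$ of $[k]$ that records which indices are equal, and put $y_J:=\prod_{i\in J}y_i$ for a block $J\in\pi$. Given $\Si^{\ell-1}$, the neurons $Z^{\ell-1}_j$ are independent with law $\cN(0,\Si^{\ell-1})$. Hence the expectation of the product is exactly
\begin{equation}
\label{eq:count}
\sum_\pi\frac{n(n-1)\cdots(n-|\pi|+1)}{n^k}\ \E\Big[\prod_{J\in\pi}G_{y_J}(\Si^{\ell-1})\Big],
\end{equation}
where $|\pi|$ is the number of blocks.

Fix $\pi$ and let $s$ be its number of blocks of size one. We have $\prod_JG_{y_J}=G_f$, where $f\big((z_J)_{J\in\pi}\big):=\prod_Jy_J(z_J)$ is a function of $|\pi|$ neurons. By \eqref{eq:centred}, at least $s$ of the smooth factors $G_{y_J}$ vanish at $K^{\ell-1}$, so all derivatives of $G_f$ of order less than $s$ vanish there. Apply Lemma \ref{lem:taylor} with $S=\Si^{\ell-1}$, $B=K^{\ell-1}$ and $s$ in place of $k$. The sum in the lemma is zero, so $\E[G_f(\Si^{\ell-1})]=O(n^{-\ceil{s/2}})$.

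The other blocks have size at least two, so $|\pi|\leq s+\frac{k-s}2=\frac{k+s}2$. The term of $\pi$ in \eqref{eq:count} is therefore $O(n^{-e})$, where
\[
e=k-|\pi|+\ceil{s/2}\ \geq\ k-\frac{k+s}2+\frac s2\ =\ \frac k2.
\]
Since $e$ is an integer, $e\geq\ceil{k/2}$. This completes the induction.

The case $k=1$ says that $\E[D^\ell]=\bar\Si^\ell-K^\ell$ is $O(n^{-1})$. Finally, expand a product of $k$ entries of $\Delta^\ell=D^\ell-\E[D^\ell]$. A term with $i$ factors from $\E[D^\ell]$ has expectation $O(n^{-e})$ with $e=i+\ceil{(k-i)/2}$, which is again an integer that is at least $k/2$. So $\Delta^\ell$ is balanced.
\end{proof}

\subsection{Proof of Theorem \ref{thm:TV}}

\begin{proof}
By Proposition \ref{prop:balanced}, Lemma \ref{lem:taylor} applies with $S=\Si^\ell$ and $B=\bar\Si^\ell$. Taking $k=2p-1$ and using (c), we get for every $p\geq1$
\begin{equation}
\label{eq:expansion}
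\E[f(Z^\ell)]=\sum_{r=0}^{2p-2}\frac1{r!}\int f\ \E\big[L_{\Delta^\ell}^r\big]\rho_{\bar\Si^\ell}\dd z+O\big(\norm f_q\,n^{-p}\big),
\end{equation}
where the expectation of a differential operator is taken coefficient by coefficient.

\emph{Part (i).} For $p=1$ the sum is $\int f\rho_{\bar\Si^\ell}\dd z$. Take $q=0$ and the supremum over $\norm f_0\leq1$.

\emph{Part (ii).} For $p=2$ there are two more terms. The first vanishes because $\E[\Delta^\ell]=0$. For the second, $I_m\otimes\Delta^\ell=V^\ell-\E[V^\ell]$ gives
\begin{equation}
\label{eq:second}
\frac12\,\E\big[L_{\Delta^\ell}^2\big]
=\frac18\sum_{a,b,c,d}\cov[V^\ell_{ab},V^\ell_{cd}]\,\partial_a\partial_b\partial_c\partial_d
=\frac1{4!}\sum_{a,b,c,d}\ka^\ell_{abcd}\,\partial_a\partial_b\partial_c\partial_d,
\end{equation}
since derivatives commute, so that the three terms of \eqref{eq:kappa} contribute equally. By \eqref{eq:PG}, the sum in \eqref{eq:expansion} is thus the integral of $f$ against $\cP_n^{(I_m\otimes\bar\Si^\ell,\,n\ka^\ell)}$. Again take $q=0$ and the supremum over $\norm f_0\leq1$.
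\end{proof}

\section{Derivation of the recursions, Theorem \ref{thm:rec}}
\label{sec:proof-rec}

Lemma \ref{lem:taylor} allows unbounded test functions, so the recursions need no further estimate. We use the lemma with $S=\Si^\ell$ and $B=\bar\Si^\ell$. It also applies to a product $G_uG_v$, which is $G_f$ for $f(z_1,z_2)=u(z_1)v(z_2)$.

\begin{proof}[Proof of Theorem \ref{thm:rec}]
\emph{Mean covariance.} We have $\bar\Si^{\ell+1}(\al,\al')=\E[f_1(Z^\ell_1)]$. So \eqref{eq:rec-mean} is \eqref{eq:expansion} with $m=1$ and $p=2$, combined with the first equality in \eqref{eq:second}.

\emph{Fourth cumulant.} The entries $\Si^{\ell+1}(\al,\al')$ and $\Si^{\ell+1}(\be,\be')$ are the averages of $f_1$ and $f_2$ over $n$ neurons that are i.i.d.\ given $\Si^\ell$. By the law of total covariance,
\begin{equation}
\label{eq:total}
C^{\ell+1}(\al,\al';\be,\be')=\E\big[(G_{f_1f_2}-G_{f_1}G_{f_2})(\Si^\ell)\big]+n\,\cov\big[G_{f_1}(\Si^\ell),G_{f_2}(\Si^\ell)\big].
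\end{equation}
By Lemma \ref{lem:taylor} with $k=1$, the first term is $\cE[f_1f_2]-\cE[f_1]\,\cE[f_2]+O(n^{-1})$.

In the second term we may replace $f_i$ by $u_i:=f_i-\cE[f_i]$. For a suitable $q$ the norms $\norm{u_i}_q$ are bounded in $n$, and $G_{u_i}(\bar\Si^\ell)=0$. Lemma \ref{lem:taylor} with $k=1$ and with $k=3$ therefore gives
\[
\E[G_{u_i}(\Si^\ell)]=O(n^{-1}),\qquad
\E\big[(G_{u_1}G_{u_2})(\Si^\ell)\big]=\E\big[\partial_{\Delta^\ell}G_{u_1}(\bar\Si^\ell)\;\partial_{\Delta^\ell}G_{u_2}(\bar\Si^\ell)\big]+O(n^{-2}).
\]
The functions $G_{u_i}$ and $G_{f_i}$ differ by a constant, so by (c),
\[
\partial_{\Delta^\ell}G_{u_i}(\bar\Si^\ell)=\frac12\sum_{\ga_1,\ga_2\in A}\Delta^\ell(\ga_1,\ga_2)\,\cE[f_iH_{\ga_1\ga_2}].
\]
Since $n\,\E[\Delta^\ell(\ga_1,\ga_2)\Delta^\ell(\ga_3,\ga_4)]=C^\ell(\vec\ga)$, the second term of \eqref{eq:total} equals
\[
\frac14\sum_{\vec\ga\in A^4}C^\ell(\vec\ga)\,\cE[f_1H_{\ga_1\ga_2}]\,\cE[f_2H_{\ga_3\ga_4}]+O(n^{-1}),
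\]
which proves \eqref{eq:rec-C}.
\end{proof}

\begin{thebibliography}{FHMNP25}

\bibitem[Ant19]{Antognini}
J.~M. Antognini. Finite size corrections for neural network Gaussian processes. arXiv:1908.10030, 2019.

\bibitem[Cel26a]{Celli}
L.~Celli. Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs. arXiv:2605.24072, 2026.

\bibitem[Cel26b]{CelliWeights}
L.~Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.

\bibitem[CP25]{CP}
L.~Celli and G.~Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335, 2025.

\bibitem[Cra46]{Cramer}
H.~Cram\'er. \emph{Mathematical Methods of Statistics}. Princeton University Press, 1946.

\bibitem[DPR09]{DPR}
P.~Del Moral, F.~Patras and S.~Rubenthaler. Tree based functional expansions for Feynman--Kac particle models. \emph{Annals of Applied Probability} 19 (2009). arXiv:0906.4249.

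\bibitem[FHMNP25]{FHMNP}
S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati. Quantitative CLTs in deep neural networks. \emph{Probability Theory and Related Fields} 191 (2025). arXiv:2307.06092.

\bibitem[FUS05]{FUS}
Y.~Fujikoshi, V.~V. Ulyanov and R.~Shimizu. Error bounds for asymptotic expansions of the distribution of multivariate scale mixture. \emph{Hiroshima Mathematical Journal} 35 (2005), 453--469.

\bibitem[Han23]{Hanin23}
B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Annals of Applied Probability} 33 (2023). arXiv:2107.01562.

\bibitem[Han24]{Hanin24}
B.~Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. \emph{Journal of Machine Learning Research} 25 (2024). arXiv:2204.01058. Statement numbers are those used in \cite{NO}.

\bibitem[Lee+18]{Lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{International Conference on Learning Representations}, 2018. arXiv:1711.00165.

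\bibitem[Nea96]{Neal}
R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem[NO26]{NO}
M.~Nica and J.~Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.

\bibitem[RYH22]{RYH}
D.~A. Roberts, S.~Yaida and B.~Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.

\bibitem[Yai20]{Yaida}
S.~Yaida. Non-Gaussian processes and neural networks at finite widths. \emph{Mathematical and Scientific Machine Learning}, 2020.

\end{thebibliography}

\end{document}
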